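# REGULAR MULTIPLIERS FOR A MATHEMATICAL PROGRAMMING PROBLEM WITH SET AND CONE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study multipliers of F. John type in spaces with two norms, where a constraint cone has interior points for the stronger norm and the multiplier is to be continuous for the weaker one. Nagahisa's non-singularity condition is replaced by a weaker error bound, which is equivalent to the existence of such multipliers with a uniform estimate. A special case of the bound characterises the constraint systems all of whose multipliers are continuous for the weaker norm. If the constraint is differentiable, its range space is complete and its linearisation admits an infinite-dimensional space of directions, this special case is also necessary for even one such multiplier to exist under all small perturbations. It can be verified by solving the linearised system in both norms up to a term compact for both. As an application we obtain $L^q$ multipliers for Lipschitz mixed constraints with an inward direction and a compact state operator, assuming only pointwise differentiability.

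## 1. Introduction and notations

We consider the problem

$$\text{minimise}\{f(x);\ x\in X,\ g(x)\in Y,\ h(x)\in Z\}. \tag{P}$$

The spaces $\mathfrak X,\mathfrak Y,\mathfrak Z$ are real normed spaces, and $f,g,h$ map $\mathfrak X$ into $R,\mathfrak Y,\mathfrak Z$ respectively. The set $X\subset\mathfrak X$ is arbitrary, while $Y\subset\mathfrak Y$ and $Z\subset\mathfrak Z$ are convex cones with $\operatorname{int}Y\ne\emptyset$. A cone means a non-empty set stable under multiplication by positive numbers.

When $Z$ represents pointwise inequalities, it usually has interior points for the uniform norm but not for an $L^p$ norm. Separation in the uniform norm then produces a measure or a finitely additive set function as multiplier, whereas one would like a function. Nagahisa [12] gave an abstract condition ensuring a multiplier continuous for the weaker norm. We weaken his condition and examine how far it can be weakened.

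The original norms are written $\|\cdot\|$ and the corresponding conjugate spaces $\mathfrak X^*,\mathfrak Y^*,\mathfrak Z^*$. The cones $Y^*\subset\mathfrak Y^*$ and $Z^*\subset\mathfrak Z^*$ consist of the functionals that are non-positive on $Y$ and $Z$. Every origin is written $\theta$, and $[C|c]=\bigcup_{\lambda>0}\lambda(C-c)$. We keep the setting of [12] throughout.

ASSUMPTION. The spaces $\mathfrak X$ and $\mathfrak Z$ carry additional norms $|\cdot|$ such that

(i) $Z$ has an interior point for $|\cdot|$;

(ii) $\|x\|\le|x|$ and $\|z\|\le|z|$ for all $x$ and $z$.

A constant factor in (ii) can be removed by rescaling. For the additional norms, $\overline C$ and $C^0$ denote closure and interior, and $\mathfrak Z'\supset\mathfrak Z^*$ denotes the conjugate space of $\mathfrak Z$. Dual norms keep the symbols $\|\cdot\|$ and $|\cdot|$. The closed cone $T(C,c)$ consists of the $\xi$ for which there are $\lambda_n\downarrow0$ and $\xi_n$ with $|\xi_n-\xi|\to0$ and $c+\lambda_n\xi_n\in C$.

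Let $\hat x$ be feasible and put $\hat z=h(\hat x)$. We suppose that there are linear maps $F$ and $G$, continuous for the original norms, such that for each $x$

$$\frac{f(\hat x+\lambda u)-f(\hat x)}{\lambda}\to F(x),\qquad \Big\|\frac{g(\hat x+\lambda u)-g(\hat x)}{\lambda}-G(x)\Big\|\to0 \tag{1}$$

as $\lambda\downarrow0$ and $|u-x|\to0$. The remaining hypotheses of [12] are as follows.

**(C1)** There is a linear $H$ such that, for each $x$, $|\lambda^{-1}(h(\hat x+\lambda u)-\hat z)-H(x)|\to0$ in the same limit. A convex set $Q$ with $\theta\in Q\subset T(X,\hat x)$ is given.

**(C2)** There are $\beta>0$ and a set $K$ with $\overline K=\mathfrak Z$ such that each $z\in K$ admits an $x$ with $\|x\|\le\beta\|z\|$ and $(x,z)\in\Gamma_H$, where

$$\Gamma_H=\{(x,z);\ x\in\overline{[Q|\theta]},\ z\in H(x)-\overline{[Z|\hat z]}\}.$$

Under these hypotheses, Theorem 1 of [12] gives, at an optimal $\hat x$, a triple $(\eta,y^*,z^*)$ with $(\eta,y^*)\neq(0,\theta)$ and

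$$\eta\ge0,\qquad y^*\in Y^*,\qquad y^*(g(\hat x))=0, \tag{2}$$

$$z^*\in Z^*,\qquad z^*(\hat z)=0,\qquad \eta F(x)+y^*(G(x))+z^*(H(x))\ge0\quad(x\in Q). \tag{3}$$

To include constraints which fail (C1), put

$$W=\{(x,z);\ x\in X,\ h(x)-z\in Z\},\qquad \Delta=T(W,(\hat x,\theta)).$$

We call $\|x\|+|z|$ the *mixed norm* of $\mathfrak X\times\mathfrak Z$.

DEFINITION. (i) A *cone of variations* at $\hat x$ is a convex cone $\Gamma$ which contains $\{\theta\}\times(-[Z|\hat z])$ and lies in the closure of $\Delta$ for the mixed norm. We write $D(x,z)$ for the distance from $(x,z)$ to $\Gamma$ in that norm, $\mathcal R(\Gamma)$ for the projection of $\Gamma$ on $\mathfrak Z$, and

$$\Gamma^+=\{(\phi,z')\in\mathfrak X^*\times\mathfrak Z';\ \phi(x)+z'(z)\ge0\text{ for all }(x,z)\in\Gamma\}.$$

(ii) A *multiplier* is a non-zero triple $(\eta,y^*,z')$ satisfying (2) and $(\eta F+y^*\circ G,z')\in\Gamma^+$. It is *regular* if $z'\in\mathfrak Z^*$.

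(iii) For a linear subspace $V$ of $\mathfrak Z$, the *error bound* with constant $\beta>0$ is

$$D(x,v)\le\beta\|z-v\|\qquad\text{for all }(x,z)\in\Gamma,\ v\in V. \tag{E$_V$}$$

The bound becomes weaker as $V$ decreases. Since $D$ is subadditive, its strongest form, with $V=\mathfrak Z$, is equivalent to

$$D(\theta,z)\le\beta\|z\|\qquad\text{for all }z\in\mathfrak Z. \tag{R}$$

Our main result is the following.

**THEOREM 1.** *Suppose that the Assumption and (1) hold at an optimal solution $\hat x$ of (P). Let $\Gamma$ be a cone of variations and $V$ a linear subspace meeting $\mathcal R(\Gamma)^0$.*

*(i) If (E$_V$) holds, there is a regular multiplier. If also $\mathcal R(\Gamma)=\mathfrak Z$, then $(\eta,y^*)\ne(0,\theta)$.*

*(ii) The bound (E$_V$) holds with constant $\beta$ if and only if for each $(\phi,z')\in\Gamma^+$ there is a $z^*\in\mathfrak Z^*$ with*

$$(\phi,z^*)\in\Gamma^+,\qquad z^*=z'\text{ on }V,\qquad \|z^*\|\le\beta\max\{\|\phi\|,|z'|\}. \tag{4}$$

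*(iii) Condition (R) holds for some $\beta$ if and only if $\Gamma^+\subset\mathfrak X^*\times\mathfrak Z^*$. In that case every multiplier is regular.*

One may always take $V=\mathfrak Z$, or the line through a point of $Z^0$. When $\mathcal R(\Gamma)=\mathfrak Z$ one may take $V=\{\theta\}$. Lemma 7 shows that (C2) amounts to (R) together with $\mathcal R(\Gamma_H)=\mathfrak Z$, so Theorem 1 contains the theorem of [12]. Section 4 shows that the extension is strict, even for linear constraints with $\mathcal R(\Gamma_H)=\mathfrak Z$.

The converse in (ii) involves an estimate, and that in (iii) involves all multipliers. The next theorem gives a converse from the bare existence of one multiplier.

Fix $\hat z\in Z$, a convex $Q\ni\theta$, and a linear $H$ continuous for the additional norms. Let $\mathcal P(H)$ be the class of problems (P), with the given $\mathfrak X,\mathfrak Z,Z$, having an optimal solution $\hat x$ at which $h(\hat x)=\hat z$ and (1), (C1) hold with these $Q$ and $H$. Their multipliers are taken with respect to $\Gamma_H$. A linear map $A:\mathfrak X\to\mathfrak Z$ is *smoothing* if $|A(x)|\le c\|x\|$ for all $x$, and the least such $c$ is its *size*. Define the linear subspace

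$$N=\{x;\ (x,\theta)\in\Gamma_H,\ (-x,\theta)\in\Gamma_H\}.$$

It is infinite-dimensional in the example of [12], where it contains the continuous functions supported in the inactive set.

A *vanishing sequence* in $\mathfrak Z$ is one with $\sup|z_n|<\infty$ and $\|z_n\|\to0$. A functional $z'\in\mathfrak Z'$, or a multiplier containing it, is *semiregular* if $z'(z_n)\to0$ along every vanishing sequence. The corresponding weakening of (R) is

$$\inf\{D(\theta,z);\ z\in\operatorname{co}\{z_1,z_2,\dots\}\}=0\quad\text{for every vanishing sequence }\{z_n\}. \tag{R$_0$}$$

**THEOREM 2.** *Suppose that the Assumption holds and that $\mathfrak Z$ is complete for the additional norm.*

*(i) If $\dim N=\infty$, the following are equivalent.*

- *(a) $\Gamma_H$ satisfies (R).*
- *(b) For every smoothing $A$, all multipliers of all problems in $\mathcal P(H+A)$ are regular.*
- *(c) There is an $\varepsilon>0$ such that, for every smoothing $A$ of size less than $\varepsilon$, each problem in $\mathcal P(H+A)$ has a regular multiplier.*

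*(ii) If merely $N\neq\{\theta\}$, the equivalence holds with (R$_0$) in place of (R) and "semiregular" in place of "regular". In (c) it is then enough to admit operators $A$ of rank at most one.*

By the *Lebesgue case* we mean the following. The space $\mathfrak Z$ is $L^\infty(I;R^m)$ over a probability space $I$, and $Z$ is the cone of functions with non-positive components. With $\nu$ denoting the maximum norm on finite-dimensional spaces, $\|z\|$ and $|z|$ are the $L^p$ and $L^\infty$ norms of $\nu(z(\cdot))$. Here $1\le p<\infty$ and $1/p+1/q=1$. The regular functionals are then the $L^q$ functions, and by the Radon–Nikodym theorem the semiregular ones are the $L^1$ functions.

In this case differentiability of $h$ for the additional norm can be replaced by a condition on Clarke's tangent cone $\Gamma_0$ to $W$ at $(\hat x,\theta)$ [5]. This cone consists of the $\xi$ such that, whenever $w_n\in W$, $w_n\to(\hat x,\theta)$ and $\lambda_n\downarrow0$, there are $\xi_n\to\xi$ with $w_n+\lambda_n\xi_n\in W$. The limits here refer to the additional norms.

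**THEOREM 3.** *In the Lebesgue case, suppose that the Assumption and (1) hold at an optimal solution $\hat x$, and that $h$ is continuous at $\hat x$ for the additional norms. Let $Q\ni\theta$ be convex and $H$ linear. Suppose that each $x\in Q$ admits $\lambda_n\downarrow0$ and $u_n$ with $|u_n-x|\to0$ and $\hat x+\lambda_nu_n\in X$ such that*

$$r_n=\lambda_n^{-1}\big(h(\hat x+\lambda_nu_n)-\hat z\big)-H(x)$$

*is a vanishing sequence. If $\Gamma_0$ satisfies (R), there is a non-zero triple $(\eta,y^*,z^*)$ satisfying (2) and (3).*

Earlier abstract results mostly use one norm. Zowe and Kurcyusz [17] assume completeness and a surjectivity condition, and Kurcyusz [9] studies the closedness condition governing existence for a fixed operator. Mohammadi and Mordukhovich [11] obtain bounded multipliers in incomplete spaces when the constraint map is continuously differentiable and metrically subregular in the given norm. The rules of Bachir and Blot [1] and of Liu, Lü, Zhang and Zhang [10] give multipliers continuous for the topology in which their interior or finite-codimension hypotheses hold. In Theorem 1, by contrast, the nonlinearity is controlled in the additional norm and the original norm enters through a bound on a convex cone.

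For particular partial differential equations, multipliers of mixed constraints have been shown to be functions by Rösch and Tröltzsch [14], Casas and Tröltzsch [4] and Khanh [8]. These works use the structure of the state equation. Becerril and Cortez [2] analyse the singular multipliers which arise for non-regular mixed constraints. Clarke and de Pinho [6] treat nonsmooth mixed constraints for ordinary differential equations.

Several of our tools are classical. Convex cones of variations are used as in Neustadt [13], and the separation argument of Lemma 6 follows [12]. Lemma 2 is a two-norm form of the duality between Hoffman's error bound and bounded multipliers (see [3]). Lemma 3 uses the uniform boundedness argument for compact convex sets [15, Theorem 2.9]. The idea that attainment by integrable functionals forces compactness, behind Theorem 2(ii), comes from James's theorem and its use by Jouini, Schachermayer and Touzi [7].

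Section 2 contains the duality lemmas and a criterion for (R) which disregards compact terms. Section 3 proves Theorems 1–3. Section 4 treats mixed constraints and tests the hypotheses on examples.

## 2. Preliminary results and a compact perturbation property

In this section $\Gamma$ is any convex cone in $\mathfrak X\times\mathfrak Z$ containing the origin, with $D$ and $\Gamma^+$ defined as above. Part (i) of the Assumption is not used. The set

$$B=\{(\phi,z')\in\Gamma^+;\ \|\phi\|\le1,\ |z'|\le1\}$$

is convex and weak\* compact in the conjugate space for the mixed norm.

**LEMMA 1.** *We have $D(x,z)=\max\{-\phi(x)-z'(z);\ (\phi,z')\in B\}$.*

PROOF. The function $D$ is sublinear. A linear functional is dominated by $D$ exactly when it has norm at most one and is non-positive on $\Gamma$. The formula follows from the Hahn–Banach theorem. ∎

**LEMMA 2.** *For any linear subspace $V$, the bound (E$_V$) holds with constant $\beta$ if and only if every $(\phi,z')\in\Gamma^+$ admits a $z^*\in\mathfrak Z^*$ satisfying (4).*

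PROOF. Assume (E$_V$), let $(\phi,z')\in\Gamma^+$, and put $c=\beta\max\{\|\phi\|,|z'|\}$. By Lemma 1,

$$\phi(x)+z'(v)\ge-c\|z-v\|\qquad((x,z)\in\Gamma,\ v\in V).$$

Hence the function

$$\pi(w)=\inf\{\phi(x)+z'(v)+c\|w+z-v\|;\ (x,z)\in\Gamma,\ v\in V\}$$

satisfies $-c\|w\|\le\pi(w)\le c\|w\|$, and it is sublinear. Choose a linear functional $z^*\le\pi$. Then $\|z^*\|\le c$, and taking $w=v-z$ gives

$$z^*(v)-z^*(z)\le\phi(x)+z'(v)\qquad((x,z)\in\Gamma,\ v\in V).$$

With $v=\theta$ this shows that $(\phi,z^*)\in\Gamma^+$. With $(x,z)=(\theta,\theta)$ it gives $z^*\le z'$ on $V$, and therefore equality on $V$.

Conversely, let $(\phi,z')\in B$ and let $z^*$ satisfy (4). For $(x,z)\in\Gamma$ and $v\in V$,

$$-\phi(x)-z'(v)=-\phi(x)-z^*(v)\le z^*(z-v)\le\beta\|z-v\|.$$

Lemma 1 yields (E$_V$). ∎

**LEMMA 3.** *Condition (R) holds for some $\beta$ if and only if $\Gamma^+\subset\mathfrak X^*\times\mathfrak Z^*$.*

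PROOF. By Lemma 1, (R) says that $\|z'\|\le\beta$ throughout $B$. This proves one implication.

For the other, $B$ is the union of the weak\* closed sets $B_k=\{(\phi,z')\in B;\ \|z'\|\le k\}$. Baire's theorem for compact spaces gives a $k$ and a point $b_0$ interior to $B_k$ relative to $B$. Since $B-b_0$ is weak\* bounded and $B$ is convex, there is a $t\in(0,1)$ with $(1-t)b_0+tB\subset B_k$. Thus $\|z'\|\le2k/t$ throughout $B$. ∎

We quote the following inequality of Simons [16].

**LEMMA 4.** *Let $\{f_n\}$ be a uniformly bounded sequence of real functions on a non-empty set $M$. Suppose that $\sum\lambda_nf_n$ attains its supremum on $M$ whenever $\lambda_n\ge0$ and $\sum\lambda_n=1$. Then*

$$\sup_M\limsup_n f_n\ \ge\ \inf\Big\{\sup_M\tilde f;\ \tilde f\in\operatorname{co}\{f_1,f_2,\dots\}\Big\}.$$

**LEMMA 5.** *Condition (R$_0$) holds if and only if $z'$ is semiregular for every $(\phi,z')\in\Gamma^+$.*

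PROOF. Suppose that $(\phi,z')\in B$ and $z'$ is not semiregular. After extracting a subsequence and changing signs, we have a vanishing sequence with $-z'(z_n)\ge c>0$. By Lemma 1, $D(\theta,\cdot)\ge c$ on its convex hull, so (R$_0$) fails.

Conversely, suppose that all the $z'$ are semiregular, and let $\{z_n\}$ be a vanishing sequence. Apply Lemma 4 to $f_n(\phi,z')=-z'(z_n)$ on $B$. The series in that lemma converge uniformly, so their sums are continuous and attain their suprema. The left side of the inequality is zero, and the right side is the infimum in (R$_0$). ∎

The next result reduces the verification of (R) to a principal part. It requires neither surjectivity of the full system nor a gain of regularity from the remainder.

**THEOREM 4.** *Let $S:\mathfrak X\to\mathfrak Z$ be positively homogeneous. Suppose that $S$ maps $\{|x|\le1\}$ into a compact subset of $(\mathfrak Z,|\cdot|)$, and $\{\|x\|\le1\}$ into a totally bounded subset of $(\mathfrak Z,\|\cdot\|)$. Suppose that there is a $\gamma>0$ such that each $z\in\mathfrak Z$ admits an $x$ with*

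$$(x,z+S(x))\in\Gamma,\qquad\|x\|\le\gamma\|z\|,\qquad|x|\le\gamma|z|. \tag{5}$$

*Then $\Gamma$ satisfies (R).*

PROOF. Put $\varepsilon=1/(4\gamma)$. We first find a $c>0$ such that, for each $x$,

$$|S(x)|\le\varepsilon|x|+c\|x\|, \tag{6}$$

and there is a $w\in\mathfrak Z$ with

$$\|w-S(x)\|\le\varepsilon\|x\|,\qquad|w|\le c\|x\|. \tag{7}$$

For (7), take a finite $\varepsilon$-net of the image of $\{\|x\|\le1\}$ and use homogeneity. Inequality (6) is Ehrling's lemma. If it failed for every $c$, there would be $x_k$ with $|x_k|=1$ and $|S(x_k)|>\varepsilon+k\|x_k\|$. Then $\|x_k\|\to0$, and hence $\|S(x_k)\|\to0$. A subsequence of $S(x_k)$ converges for $|\cdot|$, necessarily to $\theta$, contradicting $|S(x_k)|>\varepsilon$.

Write $d(z)=D(\theta,z)$. This function is sublinear, $d(z)\le|z|$, and $d(z)\le\|x\|$ whenever $(x,z)\in\Gamma$. Set

$$\omega(t)=\sup\{d(z);\ |z|\le1,\ \|z\|\le t\}\le1.$$

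Let $0<t\le1/(8c\gamma)$, $|z|\le1$ and $\|z\|\le t$. Choose $x$ by (5) and $w$ by (7), and put $r=w-S(x)$. Then

$$|w|\le c\gamma t,\qquad\|r\|\le t/4,\qquad|r|\le\tfrac14+2c\gamma t\le\tfrac12 .$$

Thus $d(r)\le\omega(t)/2$. Since $z=(z+S(x))+r-w$, we obtain

$$d(z)\le\gamma t+\tfrac12\omega(t)+c\gamma t .$$

Taking the supremum over $z$ gives $\omega(t)\le2\gamma(1+c)t$. For $t>1/(8c\gamma)$ we have $\omega(t)\le1\le8c\gamma t$. By homogeneity, (R) holds with $\beta=8\gamma(1+c)$. ∎

## 3. Proofs of Theorems 1–3

Fix $e\in\mathfrak Z$ such that $-e+w\in Z$ whenever $|w|\le1$. The cone $[Z|\hat z]$ equals $\bigcup_{\mu>0}(Z-\mu\hat z)$, and it contains $Z$ and $\pm\hat z$. Consequently, if $\Gamma\supset\{\theta\}\times(-[Z|\hat z])$ and $(\phi,z')\in\Gamma^+$, then

$$z'\le0\text{ on }Z,\qquad z'(\hat z)=0,\qquad|z'|\le z'(e). \tag{8}$$

Also $\mathcal R(\Gamma)$ is a convex cone containing $-Z$. It therefore has interior points, and it equals $\mathfrak Z$ if it is dense.

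**LEMMA 6.** *If $\hat x$ is optimal and (1) holds, every cone of variations admits a multiplier.*

PROOF. In $R\times\mathfrak Y\times(\mathfrak Z,|\cdot|)$ consider the non-empty open convex cone

$$O=(-\infty,0)\times[\operatorname{int}Y\,|\,g(\hat x)]\times Z^0 .$$

Suppose that $(x,z)\in\Delta$ and $(F(x),G(x),z)\in O$. Then $G(x)+\mu g(\hat x)\in\operatorname{int}Y$ for some $\mu>0$. There are $\lambda_n\downarrow0$, and $u_n\to x$, $w_n\to z$ in the additional norms, such that $x_n=\hat x+\lambda_nu_n\in X$ and $h(x_n)-\lambda_nw_n\in Z$.

For large $n$ we have $w_n\in Z$, and so $h(x_n)\in Z$. By (1) we also have, for large $n$, $f(x_n)<f(\hat x)$ and

$$g(x_n)=(1-\lambda_n\mu)g(\hat x)+\lambda_n\Big(\mu g(\hat x)+\frac{g(x_n)-g(\hat x)}{\lambda_n}\Big)\in Y .$$

This contradicts optimality.

The map $(x,z)\mapsto(F(x),G(x),z)$ is continuous for the mixed norm, and $O$ is open. Hence the image of $\Gamma$ is a convex cone disjoint from $O$. There is therefore a non-zero continuous functional $(\eta,y^*,z')$ which is non-negative on this image and non-positive on $O$. The closure of $O$ contains $(-1,\theta,\theta)$, $(0,-g(\hat x),\theta)$ and $\{0\}\times Y\times\{\theta\}$. This gives (2). ∎

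**PROOF OF THEOREM 1.** Parts (ii) and (iii) follow from Lemmas 2 and 3. For (i), take a multiplier $(\eta,y^*,z')$ from Lemma 6, and apply Lemma 2 with $\phi=\eta F+y^*\circ G$. The triple $(\eta,y^*,z^*)$ is a regular multiplier provided that it is non-zero.

If $(\eta,y^*)=(0,\theta)$, then $z'$ is non-zero and is non-negative on $\mathcal R(\Gamma)$. This is impossible when $\mathcal R(\Gamma)=\mathfrak Z$. In general it implies $z^*(v)=z'(v)>0$ for $v\in V\cap\mathcal R(\Gamma)^0$, so $z^*\ne\theta$. ∎

**LEMMA 7.** *Under (C1), $\Gamma_H$ is a cone of variations. Condition (C2) holds if and only if $\Gamma_H$ satisfies (R) and $\mathcal R(\Gamma_H)=\mathfrak Z$.*

PROOF. Let $x\in\overline{[Q|\theta]}\subset T(X,\hat x)$, and take $\lambda_n\downarrow0$ and $u_n\to x$ with $x_n=\hat x+\lambda_nu_n\in X$. Let $\tau=z_1-\mu\hat z$ with $z_1\in Z$ and $\mu>0$. Then $w_n=\lambda_n^{-1}(h(x_n)-\hat z)-\tau$ tends to $H(x)-\tau$, and for large $n$

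$$h(x_n)-\lambda_nw_n=(1-\lambda_n\mu)\hat z+\lambda_nz_1\in Z .$$

Thus $(x,H(x)-\tau)\in\Delta$. As $\Delta$ is closed for the additional norms, $\Gamma_H\subset\Delta$. The other requirements on a cone of variations are immediate.

Under (C2), inequality (R) holds on $K$. It extends to $\mathfrak Z$ because both sides are continuous for $|\cdot|$. Moreover $\mathcal R(\Gamma_H)\supset K$ is dense, so it equals $\mathfrak Z$.

Conversely, choose $x_0$ with $(x_0,-e)\in\Gamma_H$. Since $e+w\in-Z$ for $|w|\le1$, we have

$$(x_0,w)\in\Gamma_H\qquad(|w|\le1). \tag{9}$$

Given $z$, use (R) to choose $(x_1,z_1)\in\Gamma_H$ with $\|x_1\|+|z-z_1|\le2\beta\|z\|$. By (9), $(x_1+|z-z_1|x_0,\,z)\in\Gamma_H$. This proves (C2) with $K=\mathfrak Z$. ∎

By (8), a regular multiplier for $\Gamma_H$ satisfies (3). The theorem of [12] thus follows from Theorem 1(i) and Lemma 7.

**PROOF OF THEOREM 2.** For smoothing $A$ we have $\Gamma_{H+A}=\{(x,z+A(x));\ (x,z)\in\Gamma_H\}$, and $z'\circ A\in\mathfrak X^*$ for every $z'\in\mathfrak Z'$. Hence

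$$(\phi,z')\in\Gamma_{H+A}^+\iff(\phi+z'\circ A,\,z')\in\Gamma_H^+ . \tag{10}$$

In both parts, (a) implies (b) by (10) and Lemma 3 or Lemma 5. Also (b) implies (c) by Lemmas 6 and 7. It remains to derive (a) from (c).

*Test problems.* For $F\in\mathfrak X^*$ and smoothing $A$, consider (P) with $X=Q$, $\hat x=\theta$, $f=F$, $\mathfrak Y=R$, $Y=(-\infty,0]$, $g\equiv-1$ and

$$h(x)=\hat z+(H+A)(x)+|x|^2e .$$

Conditions (1) and (C1) hold, with derivative $H+A$. Complementarity forces $y^*=0$. By (10), the multipliers are therefore the non-zero pairs $(\eta,w')$ with

$$\eta\ge0,\qquad(\eta F+w'\circ A,\ w')\in\Gamma_H^+ . \tag{11}$$

If one such pair exists, the problem belongs to $\mathcal P(H+A)$. Indeed, for feasible $x$, (8) and (11) give

$$\eta F(x)\ge-w'((H+A)(x))=|x|^2w'(e)-w'(h(x))\ge|x|^2w'(e).$$

If $\eta>0$, then $F(x)\ge0$. If $\eta=0$, then $w'(e)>0$ and $x=\theta$. In either case $\theta$ is optimal.

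We shall also use that the first component of any element of $\Gamma_H^+$ vanishes on $N$.

*Part (i).* Suppose that (R) fails. By Lemma 3 there is $(\phi,z')\in\Gamma_H^+$ with $z'\notin\mathfrak Z^*$. Put $a_0=e$, and for $j\ge1$ choose $a_j$ with $\|a_j\|\le1$ and $z'(a_j)\ge j$.

There are $n_j\in N$ and $\ell_j\in\mathfrak X^*$, $j\ge0$, with $\ell_i(n_j)=\delta_{ij}$. To construct them, choose successively a non-zero $n_j\in N$ annihilated by the preceding $\ell_i$, and then obtain $\ell_j$ from the Hahn–Banach theorem. Take $\varepsilon_j>0$ with $\sum\varepsilon_j\|\ell_j\||a_j|<\varepsilon$, and define

$$A(x)=\sum_{j\ge0}\varepsilon_j\ell_j(x)a_j,\qquad F=\phi-z'\circ A .$$

The series converges by completeness, and $A$ is smoothing of size less than $\varepsilon$. The pair $(1,z')$ satisfies (11), so the test problem belongs to $\mathcal P(H+A)$.

Let $(\eta,w')$ be any of its multipliers. The functional $\eta\phi+(w'-\eta z')\circ A$ vanishes on $N$, and so does $\phi$. Evaluation at $n_j$ gives

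$$w'(a_j)=\eta z'(a_j)\qquad(j\ge0).$$

If $\eta=0$, then $w'(e)=0$, and $w'=\theta$ by (8). This is excluded. Hence $\eta>0$ and $w'(a_j)\ge\eta j$, so $w'\notin\mathfrak Z^*$. Thus (c) fails.

*Part (ii).* Assume (c) for operators of rank at most one, and let $(\phi,z')\in\Gamma_H^+$. Choose $n\in N$ and $\ell\in\mathfrak X^*$ with $\ell(n)=1$. By (8), the set

$$M=\{(\eta,w');\ \eta\ge0,\ \eta+w'(e)=1,\ (\eta\phi,w')\in\Gamma_H^+\}$$

is weak\* compact. It contains $(1,z')/(1+z'(e))$. Let $M_0$ consist of its elements with $w'$ semiregular, and put $\sigma(a)=\max_Mw'(a)$ for $a\in\mathfrak Z$.

We claim that this maximum is always attained on $M_0$. Given $a$, define

$$A(x)=\rho\,\ell(x)\big(a-\sigma(a)e\big),\qquad F=\phi-\rho\,\sigma(a)\ell,$$

where $\rho>0$ is so small that $A$ has size less than $\varepsilon$. By (8), every multiplier of this test problem can be normalised so that $\eta+w'(e)=1$. With that normalisation,

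$$\eta F+w'\circ A=\eta\phi+\rho\big(w'(a)-\sigma(a)\big)\ell .$$

Evaluating at $n$, we see that the normalised solutions of (11) are exactly the elements of $M$ with $w'(a)=\sigma(a)$. Such elements exist, so the test problem belongs to $\mathcal P(H+A)$. By (c), one of them lies in $M_0$. This proves the claim.

If $z'$ were not semiregular, there would be a vanishing sequence with $z'(z_j)\ge c>0$. Apply Lemma 4 to the functions $(\eta,w')\mapsto w'(z_j)$ on $M_0$. Its hypothesis holds by the claim, since the sums $\sum\lambda_jz_j$ converge in $(\mathfrak Z,|\cdot|)$. We obtain

$$0\ge\inf\{\sigma(a);\ a\in\operatorname{co}\{z_1,z_2,\dots\}\}\ge\frac{c}{1+z'(e)},$$

a contradiction. Lemma 5 now gives (R$_0$). ∎

Theorem 2 also identifies the exact role of Nagahisa's condition.

**COROLLARY.** *Under the hypotheses of Theorem 2(i), (C2) holds if and only if (c) holds with multipliers satisfying $(\eta,y^*)\ne(0,\theta)$.*

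PROOF. Assume (C2). By Lemma 7, (10) and Lemma 3, $\Gamma_{H+A}$ satisfies (R). By (9), its projection on $\mathfrak Z$ is the whole space as soon as $|A(x_0)|<1$. Theorem 1(i) then applies.

Conversely, Theorem 2 gives (R). If $\mathcal R(\Gamma_H)\ne\mathfrak Z$, separation gives $z'\ne\theta$ with $(\theta,z')\in\Gamma_H^+$. Then $(0,z')$ satisfies (11) for $A=0$ and every $F$, so all these test problems belong to $\mathcal P(H)$. Taking $F$ not identically zero on $N$ forces $\eta=0$ and $y^*=0$ in every multiplier. This contradiction and Lemma 7 prove (C2). ∎

**PROOF OF THEOREM 3.** It follows directly from its definition that $\Gamma_0$ is a convex cone containing the origin and that $\Delta+\Gamma_0\subset\Delta$.

It also contains $(\theta,-z_1+\mu\hat z)$ for $z_1\in Z$ and $\mu>0$. Indeed, let $(x_n,z_n)\in W$ tend to $(\hat x,\theta)$, let $\lambda_n\downarrow0$, and put $b_n=h(x_n)-z_n\in Z$. Then $b_n\to\hat z$, and for large $n$

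$$b_n-\lambda_n(-z_1+\mu b_n)=(1-\lambda_n\mu)b_n+\lambda_nz_1\in Z .$$

Consider the convex cone

$$\Gamma=\Gamma_0+\{(x,H(x));\ x\in[Q|\theta]\}.$$

It contains $\Gamma_0$ and hence satisfies (R). To prove that it is a cone of variations, it suffices to approximate $(x,H(x))$, for $x\in Q$, by elements of $\Delta$ in the mixed norm.

Given $\varepsilon>0$, pass to a subsequence with $\sum\|r_n\|<\varepsilon$. Define $r=\sup_nr_n^+$ componentwise. Since the $r_n$ are uniformly bounded, $r\in\mathfrak Z$, and $\|r\|\le\sum\|r_n\|<\varepsilon$. Furthermore

$$h(\hat x+\lambda_nu_n)-\lambda_n(H(x)+r)\le\hat z\le0,$$

so $(x,H(x)+r)\in\Delta$. By (R) there is $(x_1,z_1)\in\Gamma_0$ with $\|x_1\|+|z_1+r|<\beta\varepsilon$. The pair $(x+x_1,\,H(x)+r+z_1)$ lies in $\Delta$ and is within $\beta\varepsilon$ of $(x,H(x))$.

Theorem 1(i), with $V=\mathfrak Z$, now gives a regular multiplier. It satisfies (3) by (8) and the definition of $\Gamma$. ∎

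## 4. Examples and concluding remarks

We first treat mixed constraints in the Lebesgue case. Let $X=\mathfrak X=L^\infty(I;R^k)$, normed in the same two ways as $\mathfrak Z$, and let

$$h(x)(t)=\varphi\big(t,x(t),(Sx)(t)\big).$$

The linear operator $S:\mathfrak X\to L^\infty(I;R^l)$ is assumed to be compact for the $L^\infty$ norms and to extend to a compact operator between the $L^p$ spaces. The function $\varphi(t,u,y)$ is measurable in $t$ and Lipschitz in $(u,y)$ with a constant $L$ for the norm $\nu$, and $\varphi(\cdot,0,0)$ is bounded. Write $\hat\xi=(\hat x,S\hat x)$.

**THEOREM 5.** *Let $\hat x$ be optimal and let (1) hold. Suppose that $\varphi(t,\cdot)$ is differentiable at $\hat\xi(t)$ for almost every $t$. Suppose also that there are $\delta>0$ and $v\in\mathfrak X$ with $|v|\le1$ such that, for almost every $t$,*

$$\varphi_i(t,u+sv(t),y)\le\varphi_i(t,u,y)-\delta s \tag{12}$$

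*whenever $\hat z_i(t)\ge-\delta$, $0\le s\le\delta$ and $\nu((u,y)-\hat\xi(t))\le\delta$. Then there is a non-zero triple $(\eta,y^*,\psi)$ satisfying (2), with $\psi\in L^q(I;R^m)$, $\psi_i\ge0$, $\psi_i\hat z_i=0$ almost everywhere, and*

$$\eta F(x)+y^*(G(x))+\int_I\psi\cdot\big(\varphi_u(t,\hat\xi)x+\varphi_y(t,\hat\xi)Sx\big)\,dt=0\qquad(x\in\mathfrak X).$$

PROOF. The map $h$ is Lipschitz for the additional norms. By dominated convergence, the differentiability hypothesis of Theorem 3 holds with $Q=\mathfrak X$, $u_n=x$ and $H(x)=\varphi_ux+\varphi_ySx$.

We verify (R) for $\Gamma_0$ by Theorem 4. The map $\tilde S(x)=L\nu(Sx)(1,\dots,1)$ is positively homogeneous and inherits both compactness properties from $S$. Given $z$, put

$$x(t)=\delta^{-1}\nu(z(t))v(t).$$

Then $\|x\|\le\|z\|/\delta$ and $|x|\le|z|/\delta$. Let $(x_n,z_n)\in W$ tend to $(\hat x,\theta)$, and let $\lambda_n\downarrow0$. For large $n$, on the set where $\hat z_i\ge-\delta$, (12) gives

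$$h_i(x_n+\lambda_nx)\le h_i(x_n)-\lambda_n\nu(z)+\lambda_nL\nu(Sx)\le\big(z_n+\lambda_n(z+\tilde S(x))\big)_i .$$

On the complementary set, the left side is eventually at most $-\delta/2$, while the right side tends uniformly to zero. Hence $(x,z+\tilde S(x))\in\Gamma_0$, which is (5).

Theorem 3 applies, and (3) becomes an equality because $Q=\mathfrak X$. ∎

No Slater condition on the full linearised system is needed here, and $S$ need not improve integrability. For a concrete instance, take $I=(0,1)$, $\hat x=\theta$ and

$$\varphi(t,u,y)=u+\frac t2\Big(1-\cos\frac ut\Big)-y,\qquad (Sx)(t)=\int_0^1\frac{x(s)\,ds}{|t-s|\,(1-\log|t-s|)^2}.$$

Since $\varphi_u\ge\frac12$, (12) holds with $v=-1$ and $\delta=\frac12$. The convolution kernel is integrable. Approximating it in $L^1$ by polynomials and using Young's inequality shows that $S$ is compact for both norms. However, $S\chi_{(0,a)}\ge(1-\log(a/2))^{-1}$ on $(0,a)$, so $S$ is not bounded from $L^p$ into any $L^r$ with $r>p$.

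For this $h$, condition (C1) fails for every admissible choice of additional norms. Indeed, any norm for which $Z$ has an interior point dominates a multiple of the uniform norm. But in the constant direction $1$, the nonlinear part of the difference quotient is $(t/2\lambda)(1-\cos(\lambda/t))$. This tends to zero pointwise and equals $1/\pi$ at $t=\lambda/\pi$.

We next show that Theorem 1 goes beyond [12] even under (C1). In the Lebesgue case on $(0,1)$, take $Q=\mathfrak X=L^\infty\times R$, with original norm $\|u\|+|s|$, and let

$$\hat z=\theta,\qquad H(u,s)=(u-s,\,-u-s).$$

Then $\mathcal R(\Gamma_H)=\mathfrak Z$, and $((u,s),z)\in\Gamma_H$ implies $|u(t)|\le s+\nu(z(t))$. If $s\ge0$, truncate $u$ at $\pm s$. If $s<0$, replace $(u,s)$ by the origin. This proves (E$_V$) with $V=\{\theta\}$ and $\beta=2$.

Theorem 1 therefore gives the full conclusion of [12] for every problem in $\mathcal P(H)$. Yet (C2) fails. For $z=-(\chi_J,\chi_J)$, with $J$ of small positive measure, membership of $\Gamma_H$ requires $s\ge1$ although $\|z\|$ is small. This contradicts (C2) with $K=\mathfrak Z$, to which (C2) reduces by the proof of Lemma 7.

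The hypotheses on $N$ in Theorem 2 cannot be omitted. In both examples below, $Z$ is the non-positive cone, $\hat z=\theta$, $Q=\mathfrak X$, and the additional norm on $\mathfrak Z$ is the uniform norm.

- Let $\mathfrak X=R$, $\mathfrak Z=L^\infty(0,1)$ with the $L^p$ norm, and $H(x)=x\cdot1$, so that $N=\{\theta\}$. If $A$ has size less than one, $b=(H+A)(1)$ has a positive lower bound. Any multiplier $z'$ can then be replaced by the multiple of the integral taking the same value at $b$. Thus (c) holds. But every positive functional occurs in $\Gamma_H^+$, so (R$_0$) fails.

- Let $\mathfrak X=R^k$ and $H=0$, so that $\dim N=k$. Let $\mathfrak Z=C(J)$, where $J=\{t_1,t_2,\dots\}$ is a countably infinite compact metric space, with $\|z\|=\sum2^{-j}|z(t_j)|$. By Carathéodory's theorem, any multiplier $z'$ can be replaced by a finitely supported positive measure with the same mass and the same values on the range of $A$. Thus (c) of part (i) holds. The positive measure with weights $2^{-j/2}$ is not regular, so (R) fails.

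Neither compactness hypothesis in Theorem 4 can be reduced to boundedness. Take $Q=\mathfrak X=\mathfrak Z=\ell^\infty$, with original norm $\frac13\sum_{n\ge0}|z_n|/n!$, the non-positive cone, $\hat z=\theta$ and $H(x)=x+S(x)$. Then (5) holds with $x=z$.

- The map $S(x)=-(0,x_0,x_1,\dots)$ is compact for the original norm and bounded for the uniform norm. A Banach limit $z'$ satisfies $(\theta,z')\in\Gamma_H^+$ and is not regular.

- The map $S(x)_n=-2x_{n+1}/(n+1)$ is compact for the uniform norm and bounded for the original norm. The functional $z'(z)=\sum2^nz_n/n!$ satisfies $z'(H(x))=x_0$. It therefore occurs in $\Gamma_H^+$, and it is not regular.

In both cases Lemma 3 shows that (R) fails.

We end with the scope of the results. The bound (E$_V$) is exact for the existence of regular multipliers with the estimate (4). We do not claim that it is necessary for their existence in an individual problem. The interior hypothesis on $Z$ is retained in Theorems 1–3, but it is not used in Section 2. Lemma 3 and Theorem 4 therefore also apply to multipliers obtained in the additional norm by other means, such as the theorem of Zowe and Kurcyusz for cones without interior points.
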